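# Two rounds of message passing make continuous graph neural networks universal on generic latent position models

Claude

*Autonomous unpublished manuscript*

**Abstract**—On large latent position random graphs, a graph neural network (GNN) converges to a non-linear operator on $L^2$, called a continuous GNN (cGNN). Cordonnier, Keriven, Tremblay and Vaiter proved that cGNNs are universal when the graph operator has full rank and simple eigenvalues and the inputs lie in one orthant of its eigenbasis. We go beyond this result in two steps. First, for every bounded graph operator and every compact set of inputs, we compute the exact distance from a target operator to the cGNNs. This gives a necessary and sufficient condition for universality. Our main result is that, for every measurable kernel without twins and a generic latent distribution, cGNNs with two rounds of message passing and one pooling are universal on all compact sets. No positional encoding and no spectral assumption are needed. For Hölder, finite-rank and geometric kernels, this holds almost surely after an arbitrarily small random perturbation of any latent distribution. Twin-freeness is necessary, genericity cannot be dropped, and one round is not enough.

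**Index Terms**—graph neural networks, random graphs, neural operators, colour refinement, smoothed analysis.

## I. INTRODUCTION

GNNs on graphs drawn from a latent position model converge, as the graphs grow, to cGNNs acting on functions over the latent space [2], [3]. For node-level tasks, Cordonnier *et al.* [1] therefore asked whether cGNNs approximate every continuous operator on $L^2$, uniformly on compact sets. Neural operators have this property [4], [5], but they use the coordinates of the domain, which a GNN never sees. The theorem of [1] gives universality for compact self-adjoint operators with non-zero simple eigenvalues, on compact sets of inputs whose coefficients in the eigenbasis are all positive.

Two other lines of work are close to this question. The first fixes the input. Keriven and Vaiter [6] describe the functions that a GNN can then output. Keriven *et al.* [7] show that networks augmented with node identifiers are universal for particular kernels, including block models with generic proportions. The recent generalisation theory of Keriven and Viegas [8] likewise obtains universality through positional encodings, for particular kernels. The second line, due to Böker *et al.* [9], Rauchwerger *et al.* [10] and Amran *et al.* [11], proves universality among continuous functions of the colours computed by colour refinement. This leaves open when these colours determine the latent position. A related identifiability question, for rooted motifs, is studied by Sogan and Rebafka [12].

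We first determine exactly which operators cGNNs approximate on a given compact set (Theorem 1). The theorem of [1] is a special case. We then show that unrestricted universality is the typical situation (Theorem 2). If the kernel has no twins and the latent distribution is generic, the degrees of the neighbours of a point determine that point, and two rounds of message passing give universality on every compact set. This covers, for instance, Gaussian, geometric and dot-product kernels.

Theorem 2 is a continuous analogue of the theorem of Babai, Erdős and Selkow [13] and of its smoothed versions [14], [15]. Those results draw on the randomness of the edges of a finite graph, which disappears in the limit. Here the kernel is fixed and only the latent distribution varies.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Latent position models

Let $\mathcal X\subset\mathbf R^d$ be compact, $P$ a Borel probability measure on $\mathcal X$, and $W:\mathcal X^2\to[0,1]$ a symmetric Borel kernel. A random graph has hidden i.i.d. positions $X_1,\dots,X_n\sim P$. Given these, the entries $a_{ij}$, $i<j$, of its adjacency matrix $A$ are independent Bernoulli variables with means $\alpha_nW(X_i,X_j)$, where $0<\alpha_n\le1$. The continuous counterpart of $S_n=A/(n\alpha_n)$ is the operator

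$$\mathcal Sf=\int W(\cdot,z)f(z)\,dP(z)\tag{1}$$

on the real space $\mathcal H=L^2(\mathcal X,P)$, whose norm we denote by $\|\cdot\|$.

### B. Graph neural networks and their limits

Fix a Lipschitz, non-affine activation $\rho$, for example ReLU. Given a bounded operator $\mathcal S$ on $\mathcal H$, a cGNN maps $f^{(0)}=f\in\mathcal H$ to $\Phi(f)\in\mathcal H$ through vector-valued layers:

$$f^{(l+1)}=\rho\Big(\theta_0^{(l)}f^{(l)}+\theta_1^{(l)}\mathcal Sf^{(l)}+\theta_2^{(l)}\!\int f^{(l)}dP+b^{(l)}\Big),\qquad \Phi(f)=\theta f^{(L)}.\tag{2}$$

This is the architecture of [1], including its global pooling, with a linear readout as in [6]. A layer counts as a *round* if $\theta_1^{(l)}\ne0$ and as a *pooling* if $\theta_2^{(l)}\neq0$. The discrete GNN $\Phi(S_n,\cdot)$ has the same weights, with $S_n$ in place of $\mathcal S$ and the average over nodes in place of the integral.

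### C. Universality as non-linear operators

**Definition 1** (after [1]). A continuous map $\mathcal T:\mathcal H\to\mathcal H$ is *approximable* on a compact set $\mathcal K\subset\mathcal H$ by a family $\mathcal G$ if

$$\inf_{\Phi\in\mathcal G}\ \sup_{f\in\mathcal K}\|\Phi(f)-\mathcal T(f)\|=0.$$

The family is *universal on $\mathcal K$* if every such $\mathcal T$ is approximable on $\mathcal K$. It has the *universal approximation (UA) property* if it is universal on every compact set.

## III. OPERATOR LEARNING WITH A FIXED GRAPH OPERATOR

In this section, $\mathcal S$ is any bounded linear operator on $\mathcal H$.

### A. Lipschitz networks

A *Lipschitz network* is a finite composition of three kinds of operations on vector-valued signals:

- pointwise maps $f\mapsto g\circ f$, with $g$ Lipschitz;
- rounds $f\mapsto(f,\mathcal Sf)$;
- poolings $f\mapsto(f,\int f\,dP)$.

Let $\mathcal N$ be the set of Lipschitz networks from $\mathcal H$ to $\mathcal H$. It contains the cGNNs. If $\Phi_1,\dots,\Phi_k\in\mathcal N$ and $g$ is Lipschitz, then $g(\Phi_1,\dots,\Phi_k)$, $\mathcal S\Phi_1$ and $\int\Phi_1dP$ belong to $\mathcal N$.

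**Lemma 1.** *On a compact set, every $\Phi\in\mathcal N$ is a uniform limit of cGNNs with no more rounds and poolings than $\Phi$. These can be taken of the form $g_L\circ A_L\circ\dots\circ A_1\circ g_0$, where each $g_l$ is a bounded Lipschitz pointwise map and each $A_l$ is a round or a pooling.*

*Proof.* Since $\rho$ is not affine, $\sigma=\rho(\cdot+c)-\rho$ is non-constant for some $c$. It is bounded and Lipschitz. By Hornik [16, Thm. 5], for bounded non-constant $\sigma$, a finite signed measure on $\mathbf R^a$ that annihilates all the functions $t\mapsto\sigma(v\cdot t+b)$ is zero.

Let $\mathcal K'\subset\mathcal H^a$ be compact and $g:\mathbf R^a\to\mathbf R$ Lipschitz. By Dini's theorem there are $R_j\uparrow\infty$ such that $\|(|f|-R_j)_+\|\le2^{-j}$ on $\mathcal K'$. The continuous weight $w(t)=1+\sum_{j\ge1}(|t|-R_j)_+$ is superlinear, so $g/w\in C_0(\mathbf R^a)$. Also $\|w\circ f\|\le2$ on $\mathcal K'$. By Hornik's theorem and Hahn–Banach, the functions $\sigma(v\cdot t+b)/w(t)$ span a dense subspace of $C_0(\mathbf R^a)$. Hence some linear combination $\tilde g$ of the $\sigma(v\cdot t+b)$ satisfies $|\tilde g-g|\le\varepsilon w$, and $\|\tilde g\circ f-g\circ f\|\le2\varepsilon$ on $\mathcal K'$.

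Write $\Phi$ as an alternating composition and replace its pointwise maps in this way, from first to last. At each step the inputs form a compact set and the remaining operations are Lipschitz, so the total error can be made arbitrarily small. Each new map has the form $M\rho(V\cdot+b)$. The matrix $M$ commutes with $\mathcal S$ and with pooling, so it can be absorbed in the next layer. The result has the form (2). ∎

### B. What a network sees of its input

For $f\in\mathcal H$, let $\mathcal H_f$ be the closure of $\{\Phi(f):\Phi\in\mathcal N\}$. It is a closed subspace that contains $1$ and $f$ and is stable under $\mathcal S$ and $|\cdot|$.

The closed subspaces that contain $1$ and are stable under $|\cdot|$ are exactly the spaces $L^2(\mathcal A)$, with $\mathcal A$ a sub-$\sigma$-algebra [17, Ch. 13]. They are therefore stable under pointwise Lipschitz maps and pooling. By induction on the layers, $\mathcal H_f$ is the smallest $\mathcal S$-invariant space $L^2(\mathcal A)$ containing $f$. This is the function space of [6]. For $f=0$ and $\mathcal S$ as in (1), $\mathcal A$ is the minimal invariant $\sigma$-algebra of Grebík and Rocha [18].

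Write $f\simeq g$ if there is a unitary $U:\mathcal H_f\to\mathcal H_g$ with $Uf=g$ and

$$U1=1,\qquad U|u|=|Uu|,\qquad U\mathcal Su=\mathcal SUu\quad\text{for all }u.\tag{3}$$

A unitary of $\mathcal H$ satisfying (3) is called an *automorphism* of $\mathcal S$.

**Lemma 2.** *We have $f\simeq g$ if and only if $\int\Phi(f)\,dP=\int\Phi(g)\,dP$ for all $\Phi\in\mathcal N$. In that case $U\Phi(f)=\Phi(g)$ for all $\Phi\in\mathcal N$. In particular $U$ is unique, and we denote it by $U_{g,f}$.*

*Proof.* Let $U$ satisfy (3). It preserves integrals because $U1=1$. Indicators are characterised by $|2u-1|=1$, so $U$ maps the indicators of a finite partition to those of a finite partition. Thus $U$ commutes with pointwise Lipschitz maps on tuples of simple functions, and by density on all tuples. Induction on the layers gives $U\Phi(f)=\Phi(g)$, and the integrals agree.

Conversely, suppose that the integrals agree. Applying this to $\min(\Phi^2,R)\in\mathcal N$ and letting $R\to\infty$ gives $\|\Phi(f)\|=\|\Phi(g)\|$. Since $\mathcal N$ is a vector space, $\Phi(f)\mapsto\Phi(g)$ is a well-defined linear isometry. It extends to a unitary $\mathcal H_f\to\mathcal H_g$. This unitary has the required properties, because $\mathcal N$ contains $1$ and the identity and is stable under $|\cdot|$ and $\mathcal S$. ∎

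### C. The exact approximation error

The next formula is modelled on Machado's version of the Stone–Weierstrass theorem [19]. Equivariant Stone–Weierstrass theorems for finite graphs appear in [20], [21].

**Theorem 1.** *Let $\mathcal S$ be bounded, $\mathcal K\subset\mathcal H$ compact and $\mathcal T:\mathcal H\to\mathcal H$ continuous. Then*

$$\inf_{\Phi\ \mathrm{cGNN}}\ \sup_{f\in\mathcal K}\|\Phi(f)-\mathcal T(f)\|
=\sup_{f\in\mathcal K}\ \inf_{u\in\mathcal H_f}\ \sup_{g\in\mathcal K,\ g\simeq f}\|U_{g,f}u-\mathcal T(g)\|.\tag{4}$$

*Consequently:*

*(a) $\mathcal T$ is approximable on $\mathcal K$ if and only if $\mathcal T(f)\in\mathcal H_f$ and $\mathcal T(g)=U_{g,f}\mathcal T(f)$ for all $f\simeq g$ in $\mathcal K$.*

*(b) cGNNs are universal on $\mathcal K$ if and only if $\mathcal H_f=\mathcal H$ for all $f\in\mathcal K$ and no automorphism maps an element of $\mathcal K$ to a different element of $\mathcal K$.*

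*(c) cGNNs have the UA property if and only if $\mathcal H_0=\mathcal H$.*

*Proof.* By Lemma 1, the infimum on the left may be taken over $\mathcal N$. The inequality $\ge$ follows from Lemma 2 with $u=\Phi(f)$.

Let $\delta$ exceed the right-hand side. For each $f\in\mathcal K$, Lemma 2 and the definition of $\mathcal H_f$ give $\Phi_f\in\mathcal N$ such that the relatively open set

$$O_f=\{g\in\mathcal K:\|\Phi_f(g)-\mathcal T(g)\|<\delta\}$$

contains every $g\in\mathcal K$ with $g\simeq f$. By Lemma 2 and the compactness of $\mathcal K\setminus O_f$, there are finitely many $\Psi_j\in\mathcal N$ such that, after rescaling them,

$$b_f(g)=\Big(1-\sum_j\Big|\int\Psi_j(g)\,dP-\int\Psi_j(f)\,dP\Big|\Big)_+$$

vanishes on $\mathcal K\setminus O_f$. Since $b_f(f)=1$, finitely many sets $\{b_{f_i}>1/2\}$ cover $\mathcal K$.

The scalars $\chi_i=b_{f_i}/\max(1/2,\sum_jb_{f_j})$ form a partition of unity on $\mathcal K$, and $\chi_i$ vanishes on $\mathcal K\setminus O_{f_i}$. Hence $\sum_i\chi_i\Phi_{f_i}$ is within $\delta$ of $\mathcal T$ on $\mathcal K$. Clip each $\Phi_{f_i}$ to $[-R,R]$. The sum then belongs to $\mathcal N$, because multiplication is Lipschitz on bounded sets. By Dini's theorem, the clipping error tends to $0$ uniformly on $\mathcal K$ as $R\to\infty$. This proves (4).

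Statement (a) follows from (4), since the term $g=f$ forces $u$ to approach $\mathcal T(f)$. The conditions in (b) are sufficient by (a). For necessity, apply (a) first to constant maps, and then to $\mathcal T(g)=\|g-f\|\,1$.

In (c), necessity follows from (b) with $\mathcal K=\{0\}$. Conversely, for $\Phi\in\mathcal N$, the constant map $f\mapsto\Phi(0)$ is in $\mathcal N$. So $\mathcal H_0\subset\mathcal H_f$, and every $U_{g,f}$ fixes $\mathcal H_0$ pointwise. If $\mathcal H_0=\mathcal H$, the conditions in (b) thus hold for every $\mathcal K$. ∎

**Corollary 1.** *Let $\mathcal S$ be compact and self-adjoint, with one-dimensional eigenspaces spanned by the $\varphi_i$. Suppose that $\langle f,\varphi_i\rangle\neq0$ for all $i$ and all $f\in\mathcal K$. Then $\mathcal T$ is approximable on $\mathcal K$ if and only if $\mathcal T(Uf)=U\mathcal T(f)$ whenever $U$ is an automorphism and $f,Uf\in\mathcal K$. If $\mathcal K$ lies in one orthant, cGNNs are universal on $\mathcal K$, which is the theorem of [1].*

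*Proof.* The orthogonal projector $\Pi$ onto $\mathcal H_f$ commutes with $\mathcal S$, so $\Pi\varphi_i\in\{0,\varphi_i\}$. Since $\langle f,\Pi\varphi_i\rangle=\langle f,\varphi_i\rangle\ne0$, we get $\mathcal H_f=\mathcal H$, and (a) applies. An automorphism satisfies $U\varphi_i=\pm\varphi_i$, so it is the identity if $f$ and $Uf$ lie in the same orthant. ∎

## IV. TWIN-FREE KERNELS AND GENERIC LATENT DISTRIBUTIONS

From now on, $\mathcal S$ is the operator (1). Fix any Borel probability measure $\mu$ on $\mathcal X$, possibly singular or with atoms. We take $P=p\mu$, where $p$ ranges over the complete metric space $\mathcal P\subset L^1(\mu)$ of probability densities. Let $\|\cdot\|_1$ be the norm of $L^1(\mu)$, and set

$$W_x=W(x,\cdot)\in L^1(\mu),\qquad T_Wg(x)=\int W_x\,g\,d\mu .$$

**Definition 2.** The kernel is *twin-free* if $x\mapsto W_x$ is injective on a Borel set $\mathcal X_0$ of full $\mu$-measure.

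This property depends only on the null sets of $\mu$. Twins can always be merged without changing the law of the random graph [22, Ch. 13]. In a block model, for instance, one takes one latent point per distinct community.

### A. Degrees of neighbours as coordinates

For non-negative $p\in L^1(\mu)$, define the degree and the moments of the degrees of the neighbours:

$$D_p=T_Wp,\qquad m_k^p=T_W\big(p\,D_p^k\big),\quad k\ge0.$$

We call $p$ *resolving* if $x\mapsto(m^p_k(x))_{k\ge0}$ is injective on a Borel set of full $\mu$-measure. Since $m_k^{cp}=c^{k+1}m_k^p$, normalisation plays no role in this property.

The next lemma uses the encoder-decoder scheme of operator learning, with a single average as in [5].

**Lemma 3.** *If $p\in\mathcal P$ is resolving, cGNNs with two rounds and one pooling have the UA property.*

*Proof.* We have $D_p=\mathcal S1\in[0,1]$ and $m_k^p=\mathcal S(D_p^k)$. A Lipschitz network with two rounds therefore computes $(f,m_0^p,\dots,m_N^p)$, for any $N$.

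An injective Borel map between standard Borel spaces maps Borel sets to Borel sets (Lusin–Souslin). So every element of $\mathcal H$ is almost everywhere a Borel function of $(m_k^p)_k$. It follows that the set $\mathcal D$ of bounded Lipschitz functions of finitely many $m^p_k$ is dense in $\mathcal H$.

Let $\mathcal K$, $\mathcal T$ and $\varepsilon$ be given. On the compact set $\mathcal K$, the $L^1(P)$ and $L^2(P)$ topologies coincide. Hence there is $\eta>0$ such that $\|\mathcal T(f)-\mathcal T(g)\|\le\varepsilon$ whenever $f,g\in\mathcal K$ and $\int|f-g|\,dP\le4\eta$. Take a finite $\eta$-net $(f_i)$ in $\mathcal K$. Choose $e_i,v_i\in\mathcal D$ with $\|e_i-f_i\|\le\eta$ and $\|v_i-\mathcal T(f_i)\|\le\varepsilon$, and set

$$b_i(f)=\Big(3\eta-\int|f-e_i|\,dP\Big)_+,\qquad \Phi(f)=\frac{\sum_ib_i(f)\,v_i}{\max\big(\eta,\sum_ib_i(f)\big)}.$$

This is a Lipschitz network with two rounds and one pooling. On $\mathcal K$ we have $\sum_ib_i\ge\eta$, and $b_i(f)>0$ implies $\int|f-f_i|\,dP\le4\eta$. So $\|\Phi(f)-\mathcal T(f)\|\le2\varepsilon$ on $\mathcal K$, and Lemma 1 concludes. ∎

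### B. Random perturbations of the latent distribution

**Definition 3.** A *random tilt* of $\mu$ is a density $p_\xi=e^\xi/\int e^\xi d\mu$ with $\xi=\sum_{j\ge1}\gamma_j\psi_j$, where:

- the $\psi_j$ are bounded and span a dense subspace of $L^1(\mu)$;
- the $\gamma_j$ are independent real random variables with absolutely continuous laws;
- the series converges in $L^\infty(\mu)$ almost surely.

For example, let the $\psi_j$ be the monomials, scaled so that $|\psi_j|\le1$ on $\mathcal X$, and let $\gamma_j$ be uniform on $[-\varepsilon2^{-j},\varepsilon2^{-j}]$. Then $|\xi|\le\varepsilon$, so tilts can be arbitrarily small.

**Definition 4.** A subset of $L^1(\mu)$ is *finite-dimensional* if it is a countable union of sets, each of which is bounded in $L^\infty(\mu)$ and is covered by $O(\varepsilon^{-s})$ balls of $L^1$-radius $\varepsilon$ as $\varepsilon\to0$. The exponent $s<\infty$ may depend on the set. The kernel is *finite-dimensional* if $\{W_x:x\in\mathcal X_0\}$ is finite-dimensional for some $\mathcal X_0$ of full measure.

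For every $\mu$, this class contains the Hölder kernels, the finite-rank kernels, and the block models with countably many blocks. It also contains the geometric kernels $\mathbf 1_{|x-y|\le r}$. Indeed, Euclidean balls form a VC class, and VC classes have polynomial covering numbers in $L^1(\mu)$ [23].

Let $E$ be the closed span of the $\psi_j$ in $L^\infty(\mu)$. For $\xi\in E$, write $D=T_We^\xi$. For a polynomial $h$ and $u\in L^1(\mu)$, set

$$F_h(\xi,u)=\int u\,h(D)\,e^\xi d\mu .$$

Two points $x,y$ have the same moments under $p_\xi$ exactly when $F_h(\xi,W_x-W_y)=0$ for all $h$. The map $\xi\mapsto h(D)e^\xi$ is smooth from $E$ to $L^\infty(\mu)$, so $F_h$ is smooth on $E\times L^1(\mu)$. By the symmetry of $W$,

$$\partial_\xi F_h(\xi,u)[\psi]=\int\psi\,(L_{\xi,u}h)\,e^\xi d\mu,\qquad L_{\xi,u}h=u\,h(D)+T_W\big(e^\xi u\,h'(D)\big).\tag{5}$$

The second term of $L_{\xi,u}$ appears because perturbing the distribution also moves the degrees. The key step is to show that it cannot cancel the first term.

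**Lemma 4.** *Let $u$ be bounded. If the linear map $L_{\xi,u}$ has finite rank on polynomials, then $u$ vanishes almost everywhere outside finitely many level sets of $D$.*

*Proof.* Write $L=L_{\xi,u}$, and associate with each polynomial $h$ the polynomial $g(t)=t\,h(t)$. The equations $Lh=Lg=0$ amount to finitely many linear conditions on $h$, so they have a solution $h\ne0$. Then

$$0=\int\big(u\,g'(D)\,Lh-u\,h'(D)\,Lg\big)e^\xi d\mu=\int u^2\,(g'h-h'g)(D)\,e^\xi d\mu ,$$

because the two terms containing $T_W$ cancel by symmetry. Since $g'h-h'g=h^2$, we get $u\,h(D)=0$ almost everywhere. The polynomial $h$ has finitely many roots. ∎

We now use a dimension count of the kind familiar from prevalent embedding theorems [24].

**Lemma 5.** *Let $p_\xi$ be a random tilt.*

*(a) If $\mathcal U$ is finite-dimensional, then almost surely there is no $u\in\mathcal U$ such that $L_{\xi,u}$ has infinite rank and $F_h(\xi,u)=0$ for all $h$.*

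*(b) For each fixed bounded $u\ne0$, almost surely $\int u\,e^\xi d\mu\ne0$.*

*Proof.* Taking countable unions and closures, we may assume that $\mathcal U$ is compact, uniformly bounded, and has covering exponent $s$. Fix an integer $r>s$, monomials $h_1,\dots,h_r$ and a set $J$ of $r$ indices. Let $B$ be the set of $\xi\in E$ for which some $u\in\mathcal U$ satisfies

$$F_{h_i}(\xi,u)=0\quad(i\le r),\qquad\det\big(\partial_\xi F_{h_i}(\xi,u)[\psi_j]\big)_{i\le r,\ j\in J}\ne0.\tag{6}$$

As $\mathcal U$ is compact, $B$ is a countable union of closed sets. We claim that it has probability zero.

Fix $\xi_0\in E$, and for $t\in\mathbf R^J$ let

$$G(t,u)=\Big(F_{h_i}\big(\xi_0+\textstyle\sum_{j\in J}t_j\psi_j,\,u\big)\Big)_{i\le r}.$$

A point where $\partial_tG$ is invertible has a product neighbourhood on which, for some $c,C>0$,

$$|G(t,u)-G(t',u)|\ge c|t-t'|,\qquad |G(t,u)-G(t,u')|\le C\|u-u'\|_1 .$$

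Two zeros $(t,u)$ and $(t',u')$ in this neighbourhood thus satisfy $c|t-t'|\le C\|u-u'\|_1$. The $t$-coordinates of the zeros with $u\in\mathcal U$ are therefore covered by $O(\varepsilon^{-s})$ sets of diameter $O(\varepsilon)$. Since $r>s$, they form a Lebesgue-null set. Countably many such neighbourhoods cover the solutions of (6) in this slice, so $\{t:\xi_0+\sum_{j\in J}t_j\psi_j\in B\}$ is null. Conditioning on $(\gamma_j)_{j\notin J}$ proves the claim.

For (a), suppose that $L_{\xi,u}$ has infinite rank. Choose $r$ monomials whose images are linearly independent. These images are bounded, and no non-zero bounded function is orthogonal to all the $\psi_j$. By (5), the determinant in (6) is non-zero for some $J$. So the event in (a) is contained in a countable union of sets $B$.

For (b), take $\mathcal U=\{u\}$, $s=0$, $r=1$ and $h_1=1$. Since $L_{\xi,u}1=u\neq0$, the same argument applies. ∎

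**Lemma 6.** *Let $W$ be twin-free. For any random tilt, $p=p_\xi$ almost surely satisfies*

$$\mu\{x\ne z:\ D_p(x)=D_p(z)\}=0\quad\text{for }\mu\text{-almost every }z.\tag{7}$$

*Under (7), each level set of $D_p$ of positive measure is a single atom, up to a null set. The positive densities satisfying (7) are dense in $\mathcal P$.*

*Proof.* Apply Lemma 5(b) to $u=W_x-W_z$, for $x\ne z$ in $\mathcal X_0$, and use Fubini's theorem. A level set of positive measure contains a point $z$ as in (7), which gives the second assertion. For the third, apply the first to arbitrarily small tilts of $q\mu$, where $q$ is any positive density. ∎

**Proposition 1.** *Let $W$ be twin-free, $\mathcal U$ finite-dimensional and $p_\xi$ a random tilt. Almost surely, every $u\in\mathcal U$ with $\int u\,D^k e^\xi d\mu=0$ for all $k\ge0$ is zero. In particular, if $W$ is finite-dimensional, then $p_\xi$ is almost surely resolving.*

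*Proof.* Assume the almost sure conclusions of Lemmas 5(a) and 6, and let $u$ be such an element. Then $L_{\xi,u}$ has finite rank. By Lemma 4, $u$ is supported on finitely many level sets of $D$. Taking Lagrange interpolation polynomials for $h$ in $F_h(\xi,u)=0$, we see that $ue^\xi$ has integral zero on each of these sets. Each of them is null or a single atom, so $u=0$.

For the last assertion, take $\mathcal U=\{W_x-W_y:x,y\in\mathcal X_0\}$. This set is finite-dimensional, since covering exponents add when taking differences. ∎

### C. Kernels without regularity

For an arbitrary measurable kernel, the dimension count is unavailable. Instead, we add a little mass near a point $z$. This creates a spike in the degree distribution, from which the second round extracts $W_z$. Recall that a set is *residual* if it contains a countable intersection of dense open sets. Residual subsets of $\mathcal P$ are dense.

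**Proposition 2.** *If $W$ is twin-free, the positive resolving densities form a residual subset of $\mathcal P$.*

*Proof.* Let $V(p)$ be the closed span of the $m_k^p$ in $L^1(\mu)$. It is unchanged by scaling $p$. By the Weierstrass theorem, it contains $T_W(p\,h(D_p))$ for every continuous $h$. Let $\Sigma\subset L^1(\mu)$ be the support of the law of $W_x$ for $x\sim\mu$. For $v\in\Sigma$ and $\varepsilon>0$, the set

$$O(v,\varepsilon)=\{p\in\mathcal P:\operatorname{dist}(v,V(p))<\varepsilon\}$$

is open, since each $m_k^p$ depends continuously on $p$. Steps 1–3 show that it is dense. By Lemma 6, it suffices to approximate a positive $p$ satisfying (7).

*1) Choice of a point.* Almost every $z$ satisfies the equality in (7) and is such that all the sets

$$B_n=\{x:|D_p(x)-D_p(z)|+\|W_x-W_z\|_1<1/n\}$$

have positive measure. The latter holds because $(D_p(z),W_z)$ almost surely lies in the support of its law. Choose such a $z$ with $\|W_z-v\|_1<\varepsilon$, and set $a=D_p(z)$.

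If $z$ is an atom, let continuous functions $h$ decrease to $\mathbf 1_{\{a\}}$. This gives $p(z)\mu(\{z\})W_z\in V(p)$, so $p\in O(v,\varepsilon)$. We may therefore assume that $z$ is not an atom, and then $\mu\{D_p=a\}=0$.

*2) A nearly regular cluster.* As in the argument of Motzkin and Straus [25], consider $Q(\omega)=\int\omega\,T_W\omega\,d\mu$. Among the probability densities vanishing outside $B_n$, choose $\omega_n$ with $Q(\omega_n)$ within $1/n$ of the supremum. Put $c_n=Q(\omega_n)\in[0,1]$ and $r_n=T_W\omega_n-c_n$.

Since $|r_n|\le1$ and $\int\omega_nr_n\,d\mu=0$, the function $\omega_n(1+r_n)$ is another such density. Moreover,

$$Q\big(\omega_n(1+r_n)\big)\ge c_n+2\int\omega_nr_n^2\,d\mu-\Big(\int\omega_n|r_n|\,d\mu\Big)^2\ge c_n+\int\omega_nr_n^2\,d\mu .$$

Hence $\int\omega_nr_n^2\,d\mu\le1/n$. Passing to a subsequence, we may assume that $c_n\to c$. By the symmetry of $W$ and the definition of $B_n$, we also have $\|T_W\omega_n-W_z\|_1\le1/n$.

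*3) Isolating the cluster.* For distinct $\eta>0$, the sets $\{D_p+\eta W_z=a+\eta c\}$ intersect only inside the null set $\{D_p=a\}$. So all but countably many of them are null. Fix an arbitrarily small $\eta$ for which this set is null.

Put $p_n=p+\eta\omega_n$. Then $D_{p_n}\to D_p+\eta W_z$ in $L^1(\mu)$, and

$$\int\omega_n\,|D_{p_n}-a-\eta c|\,d\mu\le \frac1n+\eta\big(n^{-1/2}+|c_n-c|\big)\longrightarrow0 .$$

With $h_j(t)=(1-j|t-a-\eta c|)_+$, we have

$$\big\|\eta^{-1}T_W\big(p_n\,h_j(D_{p_n})\big)-W_z\big\|_1\le\frac1\eta\int p\,h_j(D_{p_n})\,d\mu+\int\omega_n\big(1-h_j(D_{p_n})\big)d\mu+\frac1n .$$

As $n\to\infty$, the right-hand side tends to $\eta^{-1}\int p\,h_j(D_p+\eta W_z)\,d\mu$. By the choice of $\eta$, this tends to $0$ as $j\to\infty$. Thus $\operatorname{dist}(W_z,V(p_n))\to0$. For large $n$, the density $p_n/(1+\eta)$ lies in $O(v,\varepsilon)$, and it is within $2\eta$ of $p$.

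*4) Conclusion.* The positive densities form a dense $G_\delta$ set, because $\mu\{p=0\}=\inf_j\int(1-jp)_+d\mu$ is upper semicontinuous in $p$. Intersect this set with the $O(v,1/i)$, for $i\ge1$ and $v$ in a countable dense subset of $\Sigma$.

For $p$ in the intersection, $\Sigma\subset V(p)$. Hence the Bochner integral $T_Wg=\int g(z)W_z\,d\mu(z)$ belongs to $V(p)$ for every monomial $g$. It is therefore an almost everywhere limit of linear combinations of the $m_k^p$. Outside one null set, $(m_k^p(x))_k$ thus determines $\int gW_x\,d\mu$ for all monomials $g$. These numbers determine $W_x$, which determines $x\in\mathcal X_0$. ∎

### D. Generic universality

We can now state the main result.

**Theorem 2.** *Let $W:\mathcal X^2\to[0,1]$ be any symmetric Borel kernel and $\mu$ any Borel probability measure on $\mathcal X$. The following are equivalent.*

*(i) $W$ is twin-free.*

*(ii) For at least one positive density $p$, cGNNs on $(\mathcal X,p\mu,W)$ have the UA property.*

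*(iii) For a residual set of $p\in\mathcal P$, cGNNs on $(\mathcal X,p\mu,W)$ with two rounds and one pooling have the UA property.*

*Moreover, if $W$ is twin-free and finite-dimensional, then for every random tilt, cGNNs on $(\mathcal X,p_\xi\mu,W)$ with two rounds and one pooling almost surely have the UA property.*

The exceptional set of densities does not depend on $\mathcal K$, on $\mathcal T$ or on the accuracy.

*Proof.* Proposition 2 and Lemma 3 give (i)⇒(iii). Proposition 1 and Lemma 3 give the last assertion. Since the positive densities are residual, (iii)⇒(ii) follows from Baire's theorem.

Assume (ii), and let $\mathcal A$ be the $\sigma$-algebra generated by $x\mapsto W_x$. Truncating $pf$ shows that $\mathcal Sf(x)=\int W_x\,pf\,d\mu$ is a pointwise limit of continuous functions of $W_x$. So $L^2(\mathcal A)$ is $\mathcal S$-invariant and contains $\mathcal H_0$, which equals $\mathcal H$ by Theorem 1(c). The coordinates of $x$ are thus almost everywhere functions of $W_x$, which is (i). ∎

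The number of rounds and the genericity in Theorem 2 are both needed.

**Proposition 3.** *(a) Let $\mathcal X=[0,1]^d$ with $d\ge2$, let $W$ be Lipschitz, and let $P$ have a positive Lebesgue density. Then cGNNs with one round do not have the UA property, whatever the number of poolings.*

*(b) There is a model with a twin-free Lipschitz kernel and non-zero simple eigenvalues on which cGNNs of unrestricted depth do not have the UA property.*

*Proof.* (a) On the input $0$, all features are constant before the round, and they are functions of the Lipschitz function $D=\mathcal S1$ after it. If these outputs were dense in $\mathcal H$, then $D$ would be injective on a Borel set $Y$ of full measure. The sets $Y\cap\{D=t\}$ would have zero $(d-1)$-dimensional Hausdorff measure, and the coarea formula would give $\int_Y|\nabla D|=0$. So $D$ would be constant, a contradiction.

(b) Take $P$ uniform on $[0,1]$ and

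$$W(x,y)=\frac12+\sum_{k\ge1}4^{-k}\cos(\pi kx)\cos(\pi ky).$$

The functions $\cos(\pi kx)$, $k\ge0$, form an eigenbasis, with eigenvalues $4^{-k}/2$. The kernel is twin-free because $W_x$ determines $\cos(\pi x)$. Since $\mathcal S1=1/2$, the space $\mathcal H_0$ contains only the constants. ∎

### E. Smooth kernels and finite graphs

For smooth kernels, universality also survives small changes of the latent distribution.

**Corollary 2.** *Let $W$ be $C^2$ on a neighbourhood of $\mathcal X^2$. Assume that, in $L^1(\mu)$, $W_x\ne W_y$ for all $x\ne y$ in $\mathcal X$, and $v\cdot\nabla_xW_x\ne0$ for all $x\in\mathcal X$ and all unit vectors $v$. Then there is a dense open subset of $\mathcal P$, containing any random tilt almost surely, on which $(m_0^p,\dots,m_N^p)$ is a bi-Lipschitz embedding of $\mathcal X$ for some $N=N(p)$. On this set, two rounds and one pooling give the UA property.*

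*Proof.* Let $\mathcal U$ consist of all the quotients $(W_x-W_y)/|x-y|$ and all the derivatives $v\cdot\nabla_xW_x$. It is compact in $C(\mathcal X)$, since quotients with $|x-y|\to0$ converge along subsequences to derivatives. It is finite-dimensional, being a countable union of Lipschitz images of bounded subsets of $\mathbf R^{2d}$. None of its elements vanishes in $L^1(\mu)$.

Consider the densities $p$ such that each $u\in\mathcal U$ has $\int uD_p^k\,p\,d\mu\ne0$ for some $k$. By compactness, this is equivalent to the existence of $N$ with

$$\min_{u\in\mathcal U}\ \max_{k\le N}\Big|\int u\,D_p^k\,p\,d\mu\Big|>0 .$$

This condition is open in $p$. It gives the lower Lipschitz bound, and the upper bound holds because $W$ is Lipschitz. By Proposition 1, the condition holds almost surely for random tilts. Applying that proposition to small tilts of $q\mu$, with $q>0$, gives density. Lemma 3 gives the last assertion. ∎

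Corollary 2 applies to the Gaussian kernel $e^{-|x-y|^2}$ whenever $\mathcal X=\operatorname{supp}\mu$ is not contained in a hyperplane. Indeed, $W_x$ has its unique maximum at $x$, and $v\cdot\nabla_xW_x(z)=-2\,v\cdot(x-z)\,W(x,z)$.

Finally, a convergence argument in the spirit of [2], [6] transfers the result to finite graphs. Write $\iota_Xf=(f(X_i))_{i\le n}$ and $|Z|_q=(\frac1n\sum_i|Z_i|^q)^{1/q}$.

**Corollary 3.** *Let $p\in\mathcal P$ be resolving and $n\alpha_n\to\infty$. For every compact $\mathcal K$, continuous $\mathcal T$ and $\varepsilon>0$, there is a GNN $\Phi$ with two rounds and one pooling, independent of $n$, such that*

$$\limsup_{n\to\infty}\ \sup_{f\in\mathcal K}\ \mathbf E\,\big|\Phi(S_n,\iota_Xf)-\iota_X\mathcal T(f)\big|_2^2\le\varepsilon^2 .$$

*Proof.* By Lemma 3, take $\Phi$ within $\varepsilon$ of $\mathcal T$ on $\mathcal K$, in the form given by Lemma 1. Let $Z$ be a discrete feature and $g$ its continuous counterpart. We show by induction that $\mathbf E|Z-\iota_Xg|_1\to0$, uniformly in $f$. Pointwise Lipschitz maps preserve this property.

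Features entering a round or a pooling are bounded by a constant $M$, so $|Z-\iota_Xg|_2^2\le2M|Z-\iota_Xg|_1$. A pooling adds an expected error of at most $M/\sqrt n$. For a round,

$$|S_nZ-\iota_X\mathcal Sg|_1\le|S_n1|_2\,|Z-\iota_Xg|_2+|S_n\iota_Xg-\iota_X\mathcal Sg|_2 .$$

Given $X_i$, the entry $(S_n\iota_Xg)_i$ is a sum of i.i.d. terms. It has mean $(1-1/n)\mathcal Sg(X_i)$ and variance at most $M^2/(n\alpha_n)$. In the same way, $\mathbf E|S_n1|_2^2\le1+1/(n\alpha_n)$. By Cauchy–Schwarz, both terms above tend to $0$ in expectation.

The output is bounded too, so it converges in mean square. Since $\mathbf E|\iota_X(\Phi(f)-\mathcal T(f))|_2^2\le\varepsilon^2$, the triangle inequality concludes. ∎

## V. CONCLUSION AND DISCUSSION

Theorem 1 shows that only two things can prevent universality on a compact set. An input may generate a proper invariant $\sigma$-algebra, or two inputs may be related by a symmetry of the graph operator. Theorem 2 shows that, for every twin-free kernel, a generic latent distribution removes both obstacles for all inputs at once. The network then builds its own coordinates in two rounds, so it does not need access to the latent space.

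The results have limits. As in [1], the weights depend on the model, and we give no bound on the width. Theorem 2 does not decide the case of a prescribed latent distribution, for which the criterion is Theorem 1(c). We do not know whether the almost sure statement extends to kernels that are not finite-dimensional; for these we proved only the residual one. Finally, Theorem 1 covers normalised Laplacians, but Theorem 2 is proved only for the adjacency operator (1).
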